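# Lipschitz Re-encodings of POMDP Actions Need Exactly 2d+1 Dimensions to Make Exact Compass Search Global

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The POMDP solver GPS-ABT selects continuous actions by pattern search, and its global guarantee requires unimodal Q-values. We determine how far this restriction can be removed by reparametrising the actions. A re-encoding lets each point of a convex set in $\mathbb R^n$ stand for a probability distribution over the original actions $[0,1]^d$. We construct one Lipschitz re-encoding, with $n=2d+1$, under which Compass Search on exact Q-values from a prescribed start converges to the optimal value. It does so at every belief of every POMDP whose Q-values are continuous in the action. No smaller $n$ is possible, even for a broad class of deterministic ascent methods. For merely continuous re-encodings the least dimension is three, whatever $d$ is. In dimension $n\ge3$, the supremum of the attainable Hölder exponents is $\min\{1,(n-1)/(2d)\}$. The same thresholds govern whether all superlevel sets of the Q-values can be made connected. For Lipschitz Q-values, the best worst-case error of Compass Search under a Hölder re-encoding is of order $(\log N)^{-1/d}$ after $N$ iterations.**

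## I. INTRODUCTION

An online planner for a Partially Observable Markov Decision Process (POMDP) must maximise the Q-value $Q(b,\cdot)$ at each belief $b$ that it expands. For continuous actions, Seiler, Kurniawati and Singh [1] proposed GPS-ABT, which uses Golden Section Search in one dimension and Compass Search in higher dimensions. Their Lemma 1 reduces convergence of the planner to one premise: the pattern search, applied to the true $Q(b,\cdot)$, converges to the maximum. Accordingly, they claim global optimality only for unimodal Q-values.

This premise depends on how actions are parametrised. Passing an obstacle on the left and on the right are separated by a valley when the parameter is a heading. There is no valley when the parameter is the probability of going left. It is therefore natural to ask whether a single parametrisation, fixed before the problem is known, can make the premise true for all POMDPs.

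This paper shows that it can, for exact and continuous Q-values, and determines the cost. If the parametrisation is to preserve Lipschitz continuity, $d$ action coordinates must become exactly $2d+1$. Fewer coordinates are possible at a precisely determined loss of regularity, down to three but never two. The resulting convergence is logarithmic, and no Hölder parametrisation in any dimension makes Compass Search faster in the worst case.

The lower bound on dimension comes from a structural fact. Any successful parametrisation must contain, for every pair of actions, a connected set along which probability passes from one action to the other and to nothing else. These sets form a $2d$-parameter family, and each needs one further dimension for its length.

Section II gives background and earlier work, and Section III states the results. The constructions are in Section IV and the lower bounds in Section V. Section VI draws consequences for GPS-ABT, and Section VII summarises.

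## II. RELATED WORK

### A. POMDP Background

We consider discounted POMDPs with bounded rewards and action set $U=[0,1]^d$. We assume that $Q(b,\cdot)$ is continuous at each belief, so the optimal value is $V(b)=\max_u Q(b,u)$.

Let $\mathcal P(U)$ be the set of probability measures on $U$, with the Wasserstein distance
$$W(\mu,\nu)=\sup\Big\{\int g\,d\mu-\int g\,d\nu:\ g\text{ is 1-Lipschitz}\Big\}.$$
Let $A\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. An *encoding* is a continuous map $\varphi:A\to\mathcal P(U)$ whose image contains every point mass $\delta_u$. For $0<\alpha\le1$, it is *$\alpha$-Hölder* if $W(\varphi(a),\varphi(a'))\le L|a-a'|^\alpha$ for some $L$.

An encoding turns a POMDP with action set $U$ into one with action set $A$. Performing $a$ draws $u\sim\varphi(a)$, executes $u$, and reports $u$ with the observation. A Bellman backup of $V$ in the new POMDP gives $\int Q(b,u)\,\varphi(a)(du)$, whose maximum over $a$ is $V(b)$. Hence the optimal value is unchanged, and the new Q-value at $b$ is
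$$f_q(a)=\int q\,d\varphi(a),\qquad q=Q(b,\cdot). \tag{1}$$
Every continuous $q$ is the Q-value of a one-step problem. Statements about all beliefs of all such POMDPs are therefore statements about $f_q$ for all continuous $q$.

*Compass Search* [1, Appendix B] keeps a centre $a$ and a radius $r$. Each iteration polls the points $a\pm re_i$ that lie in $A$. If one is strictly better than the centre, the search moves to a best one. Otherwise it halves $r$. Thus the centre wins ties. We write $a_N$ for the centre after $N$ iterations. The radius tends to zero, because each mesh has finitely many points in $A$.

### B. Related Results

Later continuous-action planners explore globally by changing the search, using progressive widening or hierarchical partitions [2]–[5]. The classical theory of pattern search gives first-order stationarity [6], and examples show that it cannot give second-order conditions in general [7]. An additional covering step yields local optimality [8]. Here the search is left unchanged and only the parametrisation varies.

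The effect of smooth parametrisations on local optima is studied in [9]. Moving a component of zero weight and then shifting weight onto it is a known way to remove valleys in over-parametrised networks [10], [11]. That idea gives Theorem 1(a) below for $n=2d+1$, and we do not claim this case as new.

Connected superlevel sets for all linear functionals are the subject of the theory of tight embeddings, where neighbourly triangulations handle finitely many actions [12]. The open and monotone dimension-raising maps of geometric topology [13] also give continuous encodings without traps in dimension three. Neither source provides the Hölder threshold or convergence of a pattern search.

Our lower bounds adapt Moore's argument on disjoint triods [14], the volume count for wiring of Kolmogorov and Barzdin [15], and the usual fooling-function argument [16]. To our knowledge, the convergent encoding, the sharp relation between dimension and regularity, and the matching rate are new.

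## III. OVERVIEW OF THE RESULTS

**Theorem 1.** *Let $n\ge3$ and $0<\alpha\le1$. Suppose that $n>2\alpha d+1$ or $n\ge2d+1$. Let $A\subset\mathbb R^n$ be a convex body.*

*(a) There is an $\alpha$-Hölder encoding such that $\{f_q\ge\lambda\}$ is connected for every continuous $q$ and every $\lambda$.*

*(b) For each interior starting point and each initial radius, there is an $\alpha$-Hölder encoding under which Compass Search satisfies $f_q(a_N)\to\max q$ for every continuous $q$. There is a constant $C$ such that, for every 1-Lipschitz $q$ and $N\ge2$,*
$$\max q-f_q(a_N)\le C(\log N)^{-1/d}.$$

The two parts use different encodings. Part (a) allows flat stretches, so it is weaker than the single-local-maximum condition of [1]. Part (b) establishes convergence directly.

The converse holds under much weaker requirements. Call an encoding *trap-free* if, for every smooth $q$ with a unique maximiser, each component of each nonempty set $\{f_q>\lambda\}$ contains a global maximiser of $f_q$. Connected superlevel sets imply this. So does the single-local-maximum condition, because each such component contains a local maximiser.

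A *shrinking ascent method* is a deterministic algorithm that sees $q$ only through finitely many values of $f_q$ per iteration, taken anywhere in $A$. It produces points $a_N$ and radii $r_N$ such that:

- $f_q(a_N)$ is nondecreasing;
- $r_N$ is nonincreasing and tends to zero;
- $|a_{N+1}-a_N|\le r_N$.

Compass Search is such a method.

**Theorem 2.** *Suppose that an encoding $\varphi$ is trap-free, or that some shrinking ascent method achieves $f_q(a_N)\to\max q$ under $\varphi$ for every smooth $q$. Then $n\ge3$. If $\varphi$ is $\alpha$-Hölder, then also*
$$n\ge2\alpha d+1.$$

**Theorem 3.** *Fix a Hölder encoding in any dimension, a starting point and an initial radius. There is $c>0$ such that, for each sufficiently large $N$, Compass Search on some 1-Lipschitz $q$ has*
$$\max q-f_q(a_N)\ge c(\log N)^{-1/d}.$$

## IV. DETAILS OF THE ENCODINGS

### A. The Base Encoding

Write $n-1=2p+e$ with $p\ge1$ and $e\in\{0,1\}$. The coordinates are $(x,y,z,t)$, where $x,y\in[0,1]^p$, $z\in[0,1]$ and $t\in\mathbb R$. The coordinate $z$ is present only when $e=1$. For odd $n$, omit $z$ and every step that concerns it. The base encoding is then simply $(1-t)\delta_{\pi(x)}+t\delta_{\pi(y)}$, with $t$ clipped to $[0,1]$ and $\pi$ a surjection onto $U$. For even $n$, the two actions share the coordinate $z$.

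Fix a large integer $s$ and put $\beta=2s^2-1$. Let $Z\subset[0,1]$ be the Cantor set of numbers having a base-$\beta$ expansion with only even digits. It uses $s^2$ digits and contains $0$ and $1$.

If $e=0$, let $\Omega$ be a single point. If $e=1$, let $\Omega=\{0,\dots,s-1\}^{\mathbb N}$, where sequences that first differ in place $l$ are at distance $\beta^{-l}$. Sending a pair of symbols $(i,j)$ to the digit $2(si+j)$ gives a bi-Lipschitz bijection $(w,w')\mapsto\langle w,w'\rangle$ from $\Omega^2$ to $Z$.

An *address* is a point $P=(x,w)\in[0,1]^p\times\Omega$.

**Lemma 1.** *Under the hypotheses of Theorem 1, for large $s$ there is an $\alpha$-Hölder surjection $\pi:[0,1]^p\times\Omega\to U$.*

The proof is in the Appendix. For $z=\langle w,w'\rangle$, put
$$\mu^-(x,z)=\delta_{\pi(x,w)},\qquad \mu^+(y,z)=\delta_{\pi(y,w')},$$
and interpolate affinely in $z$ across the gaps of $Z$. For odd $n$, these maps ignore their second argument. Define
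$$\Phi(x,y,z,t)=\begin{cases}\mu^-(x,y_1),&t\le-2,\\ \mu^-(x,z),&-1\le t\le0,\\ \mu^+(y,z),&1\le t\le2,\\ \mu^+(y,x_1),&t\ge3,\end{cases} \tag{2}$$
and interpolate affinely in $t$ on the three remaining intervals. Affine interpolation preserves the Hölder property, so $\Phi$ is $\alpha$-Hölder. Each construction below has a *mirror image*, obtained by exchanging the roles of $x$ and $y$, of $w$ and $w'$, and of $t$ and $1-t$.

Consider a point $(x,y,\langle w,w'\rangle,0)$. It plays $\pi(P)$, where $P=(x,w)$. Given another address $P''=(x'',w'')$, the *transfer to $P''$* is the following axis-parallel path:

1. Lower $t$ to $-1/2$.
2. For even $n$ only: move $y_1$ to the current value of $z$, lower $t$ to $-3$, move $z$ to $\langle w,w''\rangle$, and raise $t$ to $-1/2$.
3. Move $y$ to $x''$, one coordinate at a time.
4. Raise $t$ to $0$.

The transfer keeps $x$ fixed, and by (2) it has $\Phi=\delta_{\pi(P)}$ throughout. It can be followed by a *climb*, which raises $t$ from $0$ to $1$. During the climb, $\Phi=(1-t)\delta_{\pi(P)}+t\delta_{\pi(P'')}$.

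*Proof of Theorem 1(a).* Convex bodies of equal dimension are bi-Lipschitz equivalent, so we may take $A=[0,1]^{n-1}\times[-3,4]$ and $\varphi=\Phi$. Let $P^*=(x^*,w^*)$ be an address of a maximiser of $q$. It suffices to join every point to $(x^*,x^*,\langle w^*,w^*\rangle,0)$ by a path on which $f_q$ does not decrease.

By affinity in $t$, we can move to one of the four ranges in (2) without decreasing $f_q$. If $t\le-2$, set $z=y_1$, which costs nothing. If $t\ge3$, set $z=x_1$. We can now move to $t=0$ or $t=1$ at constant value. If $z$ lies in a gap of $Z$, move it to a best endpoint of that gap.

Finally, perform transfers to $P^*$ and climbs, using the mirror image whenever $t=1$. None decreases $f_q$, and after at most three of them we reach the stated point. ∎

### B. Guiding Compass Search

Compass Search will not follow a transfer, because the value is constant along it. We therefore add a small and increasing probability of playing the destination action. The search then enters the transfer exactly when that action is an improvement. Infinitely many such guides must coexist without interfering with each other or destroying regularity.

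*Candidates.* Choose addresses $P_k=(x^k,w^k)$ for $k\ge0$, and put $u_k=\pi(P_k)$. We require that $P_0$ is the all-zero address, that the first coordinates $x^k_1$ are distinct, and that
$$\text{every point of }U\text{ is within }Ck^{-1/d}\text{ of }\{u_0,\dots,u_k\}. \tag{3}$$
To obtain this, list the successive dyadic grids of $U$, choose an address for each entry, and perturb the addresses slightly.

*Flat intervals.* Put $h_k=4^{-k}$. Let $T_k$ consist of all coordinates of $x^0,\dots,x^k$ and all numbers $\langle w^i,w^j\rangle$ with $i,j\le k$. Then $T_0=\{0\}$ and $|T_k|=O(k^2)$.

For each $k\ge1$, insert into $[0,1]$ an interval of length $8h_k$ at each $\tau\in T_k\setminus T_{k-1}$. The total length is finite, and collapsing the inserted intervals is a 1-Lipschitz map onto $[0,1]$. Place the enlarged interval so that it begins at a large power of two $M$. Continue the map linearly back to zero before $2M$, and set it to zero elsewhere. This gives a 1-Lipschitz function $\sigma:\mathbb R\to[0,1]$ that vanishes at $\pm2^j$ for every integer $j$.

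Each $\tau\in\bigcup_kT_k$ has an *anchor* $\hat\tau$, with $\hat0=0$, such that for all $k\ge1$ with $\tau\in T_k$,
$$\hat\tau\in h_k\mathbb Z,\qquad \sigma=\tau\ \text{ on }[\hat\tau-3h_k,\hat\tau+3h_k]. \tag{4}$$
Indeed, one can take a mesh point near the middle of the inserted interval. Anchors of vectors are taken coordinatewise, and $z^{ij}$ denotes the anchor of $\langle w^i,w^j\rangle$. Define on $\mathbb R^n$
$$\Psi(x,y,z,t)=\Phi(\sigma(x),\sigma(y),\sigma(z),t),$$
with $\sigma$ applied to each coordinate. This map is $\alpha$-Hölder.

*Rest points.* The origin is a rest point with *leader* $0$. For $j<i$, the point
$$R_{ij}=(\hat x^i,\ \hat x^j+h_ie_1,\ z^{ij},\ 0)$$
and its mirror image are rest points with leader $i$. At a rest point with leader $i$ we have $\Psi=\delta_{u_i}$.

*Guides.* Fix $i<k$. From each rest point with $t=0$ and leader $i$, increase $x_1$ by $h_k$. Then perform the transfer to $P_k$ in steps of length $h_k$, using anchors as targets. All these paths end at the *gate*
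$$(\hat x^i+h_ke_1,\ \hat x^k,\ z^{ik},\ 0).$$
Let $G_{ik}$ be the finite set of mesh points visited, excluding the rest points. Two points are *neighbours* if they differ by $h_k$ in one coordinate and agree in the others. For $g\in G_{ik}$, let $\ell(g)$ be its graph distance to the gate within $G_{ik}$.

By (2) and (4), $\Psi=\delta_{u_i}$ on $G_{ik}$ and at all neighbours of its points, with two exceptions:

- Directly above the first point of a path, $\Psi$ mixes $u_i$ with some $u_j$, $j\le i$.
- Directly above the gate, $\Psi=(1-h_k)\delta_{u_i}+h_k\delta_{u_k}$.

To see this, note that on each leg, every coordinate other than $t$ on which $\Psi$ depends stays within $2h_k$ of its anchor, even at the neighbours. Also, the legs of constant $t$ lie at least $1/2$ inside their ranges in (2).

On the open cube $\|a-g\|_\infty<h_k/4$ about each $g\in G_{ik}$, set
$$\varphi(a)=(1-\eta(a))\Psi(a)+\eta(a)\delta_{u_k},\qquad \eta(a)=\frac{h_k-4\|a-g\|_\infty}{2+\ell(g)}. \tag{5}$$
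Do the same for the mirror images, and put $\varphi=\Psi$ outside all cubes.

**Lemma 2.** *The cubes are pairwise disjoint, and $\varphi$ is $\alpha$-Hölder on bounded sets.*

*Proof.* Each cube of $G_{ik}$ lies in the slab
$$\tfrac34h_k<x_1-\hat x^i_1<\tfrac54h_k,\qquad t<\tfrac1{16}. \tag{6}$$
Slabs with the same $i$ and different $k$ are disjoint because $h_k=4h_{k+1}$. Slabs with different $i$ are disjoint because $\sigma(x_1)=x^i_1$ on them. Mirror slabs have $t>15/16$. Within one slab, the cubes have distinct centres on the mesh of width $h_k$.

If $a$ and $a'$ lie in one cube, then $|\eta(a)-\eta(a')|\le2|a-a'|$. Otherwise both $\eta(a)$ and $\eta(a')$ are at most $2|a-a'|$, where $\eta=0$ outside the cubes. In either case,
$$W(\varphi(a),\varphi(a'))\le2W(\Psi(a),\Psi(a'))+4\sqrt d\,|a-a'|.\qquad∎$$

*Proof of Theorem 1(b).* Translate and rescale so that the start is the origin, the initial radius is a power of two that is at least $1$, and $A\supset[-3M,3M]^n$. Restrict $\varphi$ to $A$. Rest points lie in no slab, so the image of $\varphi$ contains every $\delta_{u_k}$. Being compact, it contains every point mass. Hence $\varphi$ is an encoding.

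At radii of at least $1$, every point polled from the origin lies outside the slabs and has $\Psi=\delta_{u_0}$. These polls fail. Let *round $k$*, for $k\ge1$, consist of the iterations with radii $2h_k$ and $h_k$. We prove by induction that round $k$ starts at a rest point whose leader $i<k$ satisfies
$$q(u_i)=\max_{j<k}q(u_j). \tag{7}$$
This holds for $k=1$. By the mirror symmetry, suppose that the rest point has $t=0$.

Every point polled below has $x_1-\hat x^i_1\in\{0,\pm h_k,\pm2h_k\}$. By (6), such a point meets an unmirrored cube only if it belongs to $G_{ik}$. Mirror cubes can matter only during the climb, where we exclude them separately.

At radius $2h_k$, each polled point plays $u_i$ or mixes it with an earlier candidate. The poll fails by (7).

At radius $h_k$ the same is true, except for the point obtained by increasing $x_1$. That point lies in $G_{ik}$ and mixes $u_i$ with $u_k$. If $q(u_k)\le q(u_i)$, this poll also fails, and the induction continues.

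If $q(u_k)>q(u_i)$, the search enters $G_{ik}$. At $g\in G_{ik}$, the weight on $u_k$ is $h_k/(2+\ell(g))$. Until the gate is reached, no neighbour outside $G_{ik}$ has value above $q(u_i)$. Each move therefore reduces $\ell$ by one. The gate has weight $h_k/2$ and the point above it has weight $h_k$, so the search starts to climb.

During the climb, every polled point has $y_1-\hat x^k_1\in\{0,\pm h_k\}$. The mirror slabs with leader $k$ belong to later rounds, and have offsets strictly between $0$ and $h_k$. So no mirror cube is met. By (4), changing a coordinate other than $t$ leaves the value unchanged, while raising $t$ increases it. The search thus climbs to $t=1$, where its poll fails. It is now at the mirror image of $R_{ki}$, which completes the induction.

Round $k$ takes $O(4^k)$ iterations, uniformly in $q$. So $f_q(a_N)\ge\max_{j\le k}q(u_j)$ once $N\ge C4^k$. Together with (3), this gives convergence for continuous $q$ and the stated rate for 1-Lipschitz $q$. ∎

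## V. LOWER BOUNDS

### A. Every Successful Encoding Contains Wires

For $u\ne v$, a *wire from $u$ to $v$* is a compact connected set $\Gamma\subset A$ such that $\varphi(a)$ is supported on $\{u,v\}$ for all $a\in\Gamma$, and $\varphi(\Gamma)$ contains both $\delta_u$ and $\delta_v$.

**Lemma 3.** *Under either hypothesis of Theorem 2, each $u\in U$ has a point $a_u\in A$ with $\varphi(a_u)=\delta_u$ that lies on a wire from $u$ to $v$ for every $v\ne u$.*

*Proof.* Let $q_u=-|\cdot-u|^2$. In the trap-free case, let $a_u$ be any preimage of $\delta_u$. In the other case, let $a_u$ be a cluster point of the run on $q_u$. Then $f_{q_u}(a_u)=0$, so again $\varphi(a_u)=\delta_u$.

Fix $v\ne u$ and a small $\rho>0$. Let $B_u$ and $B_v$ be the balls of radius $\rho$ about $u$ and $v$ in $U$. We construct a smooth $q$ and a path in $A$ such that:

- $q=q_u$ outside $B_v$, and $\max q=\rho^3$;
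- the path starts within $\rho$ of $a_u$ and ends where $f_q\ge(1-\rho)\rho^3$;
- each point of the path is within $\rho$ of a point where $f_q\ge-\rho^3$.

In the trap-free case, take a smooth cutoff $0\le\chi\le1$ supported in $B_v$ with $\chi(v)=1$. Put $q=(1-\chi)q_u+\chi\,(\rho^3-|\cdot-v|^2)$. Its unique maximiser is $v$. The component of $\{f_q>-\rho^3\}$ containing $a_u$ is path-connected and contains a global maximiser. This gives the path.

For an ascent method, stop the run on $q_u$ at a time $N$ with
$$|a_N-a_u|<\rho,\qquad r_N<\rho,\qquad f_{q_u}(a_N)>-\rho^3.$$
Only finitely many measures have been evaluated so far. Smooth functions on $U$ supported in $B_v$ form an infinite-dimensional space. So some nonzero such function $g$ integrates to zero against all these measures and against $\varphi(a_N)$. Replacing $g$ by $-g$ if necessary, assume that it is positive somewhere. By continuity, there is $\kappa>0$ for which $q=q_u+\kappa g$ has maximum $\rho^3$.

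The run on $q$ agrees with the run on $q_u$ through time $N$. Afterwards its steps are shorter than $\rho$, and its values stay above $-\rho^3$ and tend to $\rho^3$. Joining sufficiently many consecutive iterates by segments gives the path.

Now $q\le-\rho^2$ outside $B_u\cup B_v$. Hence $f_q(a)\ge-\rho^3$ forces $\varphi(a)$ to put mass at most $2\rho$ outside these balls. Also $q\le0$ outside $B_v$, so the measure at the end of the path puts mass at least $1-\rho$ on $B_v$.

Let $\rho\to0$. A subsequence of the paths converges in Hausdorff distance to a compact connected set containing $a_u$. By continuity of $\varphi$, this set is a wire from $u$ to $v$. ∎

### B. Wires Need Room

*Proof of the Hölder bound in Theorem 2.* Let $U_0=\{u\in U:u_1\le1/3\}$ and $U_1=\{u\in U:u_1\ge2/3\}$, where $u_1$ here denotes the first coordinate. Fix a continuous $\chi$ that equals $0$ on $U_0$ and $1$ on $U_1$, and put $\theta=f_\chi$. Choose $c_0>0$ such that $|\theta(a)-\theta(a')|\le1/4$ whenever $|a-a'|\le c_0$.

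For small $\varepsilon>0$, take $\varepsilon$-separated subsets of $U_0$ and $U_1$, each with at least $c\varepsilon^{-d}$ points. For each pair $(u,v)$ from these subsets, take a wire from $u$ to $v$. On this wire, $\theta$ is the probability of $v$. Put
$$\Delta=(\varepsilon/4L)^{1/\alpha}.$$

Being connected, the wire contains a point $m$ with $\theta(m)=1/2$. It also leaves the ball of radius $c_0$ about $m$, so it meets every smaller sphere about $m$. Choose points of the wire at distances $0,\Delta,2\Delta,\dots$ from $m$, up to $c_0$. This gives at least $c_0/\Delta$ points that are $\Delta$-separated and have $\theta\in[1/4,3/4]$.

Points chosen on different wires are also $\Delta$-separated. Suppose, for example, that the two wires have different first actions, one of which is $u$. The 1-Lipschitz function $(\varepsilon-|\cdot-u|)_+$ has integral at least $\varepsilon/4$ at the chosen points of one wire, and integral zero on the other wire. The Hölder condition gives the separation. The case of different second actions is the same.

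A bounded subset of $\mathbb R^n$ contains $O(\Delta^{-n})$ points that are $\Delta$-separated. Therefore
$$\varepsilon^{-2d}=O(\Delta^{-(n-1)})=O(\varepsilon^{-(n-1)/\alpha}).$$
Letting $\varepsilon\to0$ gives $2\alpha d\le n-1$. ∎

### C. Wires Do Not Fit in the Plane

*Proof that $n\ge3$ in Theorem 2.* Suppose that $n\le2$. Regard $A$ as a subset of $\mathbb R^2$, and extend $\varphi$ continuously to $\mathbb R^2$ by nearest-point projection onto $A$.

Choose four disjoint closed segments in $U$, injectively parametrised as $v_l(\tau)$ for $\tau\in[0,1]$ and $l=0,1,2,3$. Choose continuous functions $\chi_l:U\to[0,1]$ with disjoint supports such that $\chi_l=1$ on segment $l$.

For each $\tau$, Lemma 3 gives three wires $\Gamma_l(\tau)$, $l=1,2,3$, from $v_0(\tau)$ to $v_l(\tau)$, all containing $a_{v_0(\tau)}$. Wires with different $\tau$ are disjoint, because their measures have disjoint supports.

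On $\Gamma_l(\tau)$, choose a point mapped to $\delta_{v_l(\tau)}$. Enclose it in the interior of a closed disc $D_l$, with rational centre and radius, on which $f_{\chi_l}>2/3$. The three discs are disjoint. Moreover, $D_l$ misses every wire $\Gamma_{l'}(\tau')$ with $l'\ne l$, since $f_{\chi_l}$ vanishes there. There are only countably many triples of such discs, so three values of $\tau$ share the same triple.

For these three values, replace each wire by a simple polygonal path in a small neighbourhood of it, starting at $a_{v_0(\tau)}$ and stopped when it first meets $D_l$. If the neighbourhoods are small enough, paths with different $\tau$ are disjoint and each path misses the other two discs.

For each $\tau$, the union of the three paths contains a tree with exactly three leaves, one on each disc. Join these leaves radially to the centres of the discs. The result is a subdivision of $K_{3,3}$ drawn in the plane, which is impossible. ∎

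### D. The Rate

*Proof of Theorem 3.* Let $k=\lceil2\log_2N\rceil$. Consider the start $a_0$ and the points that would be polled if the first $k$ polls all failed. There are at most $m=2nk+1$ such points.

Place $m+1$ disjoint balls of radius $h=c\,m^{-1/d}$ in $U$. On each, take the tent function of height $h$ and slope one. Some nontrivial linear combination $q$ of the tents has $f_q=0$ at all the points above. Scale it so that a coefficient of largest absolute value equals $+1$. Then $q$ is 1-Lipschitz and $\max q=h$.

On this $q$, the first $k$ polls do fail. With initial radius $r_0$, we get $|a_N-a_0|\le Nr_02^{-k}\le r_0/N$. Hence $f_q(a_N)\le L(r_0/N)^\alpha$, which is below $h/2$ for large $N$. Since $h$ is of order $(\log N)^{-1/d}$, the theorem follows. ∎

## VI. CONSEQUENCES FOR GPS-ABT

### A. Dimension and Regularity

Table I evaluates the threshold $\min\{1,(n-1)/(2d)\}$. For example, the Push Box problem of [1] has two action coordinates. A Lipschitz encoding that works for all continuous Q-values on that action set needs five. The bounds do not exclude smaller encodings tailored to one problem.

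| | $n\le2$ | $n=3$ | $n=4$ | $n=5$ | $n=6$ | $n=7$ |
|---|---|---|---|---|---|---|
| $d=1$ | impossible | 1 | 1 | 1 | 1 | 1 |
| $d=2$ | impossible | 1/2 | 3/4 | 1 | 1 | 1 |
| $d=3$ | impossible | 1/3 | 1/2 | 2/3 | 5/6 | 1 |

TABLE I: Supremum of the Hölder exponents of encodings that make Compass Search globally convergent. The entries equal to 1 are attained.

Every point polled in Theorem 1(b) mixes at most two original actions. Reporting the drawn action therefore at most doubles the number of observation branches under a polled action.

### B. Stationarity Is Not Enough

The usual convergence theory for Compass Search shows that the gradient vanishes in the limit [6]. No encoding makes this condition sufficient for optimality. Suppose that $f_q$ is differentiable at an interior point $a$ for all smooth $q$. The conditions $f_q(a)=0$ and $\nabla f_q(a)=0$ are $n+1$ linear equations in $q$, so they have a nonzero solution. After a change of sign, $\max q>0$, and $a$ is stationary but not optimal. This is why Theorem 1(b) follows the search itself.

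### C. The Depth Limit

GPS-ABT limits its search tree to depth $O(\log H)$ after $H$ episodes at a belief [1, Eq. (9)]. Even with exact values, Theorem 3 then leaves a worst-case error of order at least $(\log\log H)^{-1/d}$ under any Hölder encoding. A uniform grid of $N$ actions has error $O(N^{-1/d})$ on the same Lipschitz class. Reparametrisation can supply global convergence, but a polynomial rate under a Hölder encoding requires a different search rule.

## VII. SUMMARY

The premise behind the convergence argument of GPS-ABT can be made true for all POMDPs with continuous Q-values by one re-encoding of the actions. This takes exactly $2d+1$ dimensions for a Lipschitz encoding and exactly three for a continuous one. The threshold Hölder exponent in dimension $n\ge3$ is $\min\{1,(n-1)/(2d)\}$. The best worst-case rate of Compass Search under a Hölder encoding, for Lipschitz Q-values, is $(\log N)^{-1/d}$.

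The convergence result concerns exact Q-values and a prescribed start, with ties won by the centre. We have not analysed the sampled estimates of the full planner. We also leave open whether the threshold exponent is always attained when it is below one, and whether Theorem 1(b) holds for a smooth encoding in dimension $2d+1$.

## Appendix

*Proof of Lemma 1.* If $n\ge2d+1$, then $p\ge d$, and we project $x$ onto its first $d$ coordinates.

Otherwise $2\alpha<(n-1)/d$. Choose $s$ so large that
$$m=\lfloor s^{(n-1)/d}\rfloor\ge\beta^\alpha.$$
A point of $Z^p\times\Omega$ is a sequence over an alphabet of $s^{2p+e}=s^{n-1}$ symbols. Two points whose sequences first differ in place $l$ are at distance at least $\beta^{-l}$.

Map the alphabet onto $\{0,\dots,m-1\}^d$, and read the resulting sequence as the base-$m$ expansion of a point of $U$. This map is surjective. The images of the two points above differ in each coordinate by at most $m^{1-l}\le m\,\beta^{-\alpha l}$, so the map is $\alpha$-Hölder.

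By McShane's theorem [17], a real $\alpha$-Hölder function on a subset of a metric space, with $\alpha\le1$, extends to the whole space with the same constant. Extend each coordinate to $[0,1]^p\times\Omega$ and clip it to $[0,1]$. ∎
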